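# A Sliding-Window Proof of Weak-Form Endogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressing a stochastic differential equation on time windows of fixed width gives an inconsistent drift estimate. Eshwar and Honnavar proved this, and showed that for the Ornstein–Uhlenbeck process the limit is zero for every window shape. The existing proofs of the zero limit pass through a covariance function, which is either computed explicitly or required to be even and differentiable off the origin. We give a proof from stationarity alone. As the window slides along the path, the response is the derivative of the regressor. The regressor has constant mean square, so the two are orthogonal. For sampled data the argument amounts to expanding one square, and it gives the exact limit at every step size. We also prove the remaining parts of the theorem, including a precise form of its claim that the bias is generic.

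## 1. Introduction

### 1.1 What We Want to Prove and Why It Matters

Consider a scalar Itô equation whose drift is a combination of known library functions,

$$
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad b=\sum_{k=1}^K c_k^*f_k. \tag{1}
$$

Weak-form methods [3] estimate $c^*$ without differentiating the data. The record is cut into windows, and each window carries a test function $\varphi$. The response $\int\varphi\,dX$ is then regressed on the integrals $\int\varphi f_k(X)\,dt$. The residual has mean zero, so one might expect a long record to reveal $c^*$. The main theorem of Eshwar and Honnavar [1] says that it does not.

**Theorem 1** (Endogeneity of temporal windows, informal; [1]). *With the window width fixed, least squares converges to a limit that generically differs from $c^*$. For the continuously observed Ornstein–Uhlenbeck (OU) process the limit is zero, whatever the width and shape of the windows.*

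Theorem 2 below is the formal version. It covers Theorems 1 and 2 and Proposition 1 of [1].

### 1.2 Our Argument and What Sets It Apart

Sample the path at step $h$ and give a window the weights $w_i$. The regressor belonging to $f(x)=x$ and the response are

$$
U=h\sum_i w_iX_i,\qquad s=\sum_i w_i(X_{i+1}-X_i).
$$

Then $U+hs$ is the same regressor, with the window moved forward by one sample. Stationarity gives $\mathbb E(U+hs)^2=\mathbb EU^2$, that is,

$$
\mathbb E[Us]=-\frac h2\,\mathbb E[s^2]. \tag{2}
$$

The left side is the numerator of the least-squares coefficient. In continuous time the same argument gives zero on the right. Neither the drift nor the shape of the window has been used, which explains why neither affects the limit.

### 1.3 Relation to Existing Work

*Explicit calculation.* The proof in [1] solves the OU equation and writes two second moments as double integrals of an exponential kernel. It compares the integrals, and uses positive definiteness of the kernel to justify dividing. Its genericity claim is supported by counting orders of magnitude in a lag sum.

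*Time reversal.* Ruzayqat, Bortz and Dukić [2, Proposition 1] obtain the zero limit for reversible diffusions and arbitrary libraries. They assume that the cross-covariances are continuously differentiable away from lag zero, with bounded derivative. Reversibility makes that derivative odd, so its weighted integral over the window square vanishes. This is the closest alternative proof that we know.

*Stationarity and derivatives.* The orthogonality of a stationary process to its mean-square derivative is classical [4], as is its discrete counterpart. Dieball et al. [5] use a pathwise form of it to show that coloured noise annihilates the Kramers–Moyal drift estimate. The sensitivity of drift estimates to the discretisation of the derivative is also known in system identification [6] and force inference [7].

We claim neither the theorem nor this orthogonality principle. Our contribution is to apply the principle to the sliding regressor, which is differentiable in mean square even when the path and the test function are rough.

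## 2. Background and Setup

Write $h=\Delta t$, $L=mh$ and $\Theta=[f_1,\dots,f_K]$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb P)$. As in [1], the data follow the Euler–Maruyama recursion

$$
\Delta X_n:=X_{n+1}-X_n=h\,b(X_n)+\sqrt h\,\sigma(X_n)\xi_n, \tag{3}
$$

where the $\xi_n$ are independent standard normal variables, independent of $X_0$.

Window $r$ has deterministic weights $w_{r,0},\dots,w_{r,m-1}$, the samples of its test function. Its design row, response and residual are

$$
a_r=h\sum_{i<m}w_{r,i}\Theta(X_{rm+i}),\qquad
s_r=\sum_{i<m}w_{r,i}\Delta X_{rm+i},\qquad
z_r=\sqrt h\sum_{i<m}w_{r,i}\sigma(X_{rm+i})\xi_{rm+i}.
$$

Since $s_r=a_rc^*+z_r$, the least-squares estimator from $M=T/L$ windows is

$$
\hat c=c^*+\Big(\frac1M\sum_{r<M}a_r^\top a_r\Big)^{-1}\frac1M\sum_{r<M}a_r^\top z_r. \tag{4}
$$

We abbreviate $w_i=w_{0,i}$ and put

$$
G_L=\mathbb E[a_0^\top a_0],\qquad q_L=\mathbb E[a_0^\top z_0],\qquad
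C_{k,\ell}=\operatorname{Cov}[\sigma(X_0)\xi_0,\,f_k(X_\ell)].
$$

## 3. Theoretical Framework

### 3.1 Standing Assumptions

**A1. (Model.)** The $f_k$ are locally Lipschitz, $b=\Theta c^*$, and $|b(x)|+|\sigma(x)|\le C(1+|x|)$.

**A2. (Stationarity.)** After burn-in, which we discard, the chain is stationary, with $\sigma(X_0)$ and the $f_k(X_0)$ square-integrable. The sequence $(a_r,z_r)$ is stationary and ergodic, and $G_L$ is nonsingular.

One formula in the theorem has a remainder $O(h)$. It compares chains with different steps, so it needs bounds that are uniform in $h$.

**A3. (Uniformity, used only for (6).)** Name the two functions $f_k'$ and $\sigma^2$ as $g$ and $\tilde g$, in either order. There are constants $C,p,p'\ge0$, common to all steps $h\le1$ considered, such that

$$
|g(y)-g(x)|\le C|y-x|(1+|x|+|y|)^p,\qquad
|\tilde g(x)|\le C(1+|x|)^{p'},\qquad
\mathbb E|X_0|^{p+p'+1}\le C.
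$$

**Remark 1** (Comparison with the original hypotheses). A1 and A2 are assumed in [1], where the second moments are implicit in the statement. A3 spells out the remainder control that the Taylor expansion in [1] leaves implicit. For a polynomial library, take $g=f_k'$, and A3 is only a moment bound. The choice $g=\sigma^2$ also admits library functions with no second derivative. We do not need geometric ergodicity.

### 3.2 Endogeneity of Temporal Test Functions

**Theorem 2** (Endogeneity of temporal windows). *Assume A1 and A2, and fix $h$ and $L$.*

**(i)** *Every term of every $z_r$ has mean zero.*

**(ii)** *Almost surely, as $M\to\infty$,*

$$
\frac1M\sum_{r<M}a_r^\top a_r\to G_L,\qquad
\frac1M\sum_{r<M}a_r^\top z_r\to q_L,\qquad
\hat c\to c_\infty:=c^*+G_L^{-1}q_L.
$$

*In particular, $c_\infty\ne c^*$ unless $q_L=0$.*

**(iii)** *The cross term is the lag sum*

$$
(q_L)_k=h^{3/2}\sum_{0\le i<j<m}w_iw_j\,C_{k,j-i}. \tag{5}
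$$

*Suppose that (5) is nonzero for some $k$ and some choice of weights. Then it vanishes only on a closed Lebesgue-null set of $w\in\mathbb R^m$. The supposition is automatic if $m\ge2$, the library contains $x$, and $\mathbb E\sigma(X_0)^2>0$.*

*Under A3,*

$$
C_{k,1}=\sqrt h\,\mathbb E[\sigma(X_0)^2f_k'(X_1)]
=\sqrt h\,\mathbb E[\sigma(X_0)^2f_k'(X_0)]+O(h). \tag{6}
$$

*Under the lag bound $|C_{k,\ell}|\le C_k\sqrt h\,e^{-\lambda(\ell-1)h}$ of [1], with $\lambda>0$, the covariances are summable over $\ell$.*

**(iv)** *Let $b(x)=-\theta x$ with $\theta>0$, let $\sigma\ne0$ be constant, and let $\Theta=[x]$. At step $h$,*

$$
c_\infty=-\frac h2\,\frac{\mathbb E[s_0^2]}{G_L}. \tag{7}
$$

*For the stationary OU process in continuous time, let window $r$ carry any nonzero $\varphi_r\in L^2[0,L]$. Define $a_r$ and $z_r$ with integrals in place of sums, and put $G_r=\mathbb E[a_r^2]$ and $q_r=\mathbb E[a_rz_r]$. Then $G_r>0$ and $q_r=\theta G_r$. Hence, over any number of windows, the pooled coefficient is*

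$$
c^*+\frac{\sum_rq_r}{\sum_rG_r}=0.
$$

The non-cancellation hypothesis of [1] says that (5) is nonzero for some $k$ at the given weights. It therefore gives both inconsistency in (ii) and genericity in (iii). As in [1], the exact value zero belongs to continuous time. Remark 2 shows that (7) is $O(h)$. The proofs are in Appendix A.

## 4. Relation to Existing Proofs

Parts (i) and (ii) are immediate from independence and the ergodic theorem, and we prove them as [1] does. In part (iii), evaluating (5) at one two-point window replaces the count of orders across a mixing time, and it proves genericity without the lag bound.

The main simplification is in part (iv), which identifies the limit. The table lists what each proof uses there. The middle column refers to Proposition 1 of [2] and the outline of proof that follows it.

| Ingredient | [1] | [2] | Here |
|---|---|---|---|
| Explicit OU solution and covariance | yes | no | no |
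| Time reversibility | no | yes | no |
| Smoothness hypothesis on covariances | no | yes | no |
| Double integral over the window | yes | yes | no |
| Nonzero denominator | positive-definite kernel | hypothesis | sliding again |

## 5. Discussion

### 5.1 What Sliding Enables

The following consequences of Lemma 1(b) are not needed for Theorem 2. They use the sliding regressor $A(u)$ and response $S(u)=A'(u)$ defined there.

*Irreversible systems.* Let $X$ be a stationary diffusion in $\mathbb R^d$ with square-integrable state and coefficients. Applying the lemma to every $v\cdot X$ shows that $N=\mathbb E[SA^\top]$ is skew-symmetric. If $G=\mathbb E[AA^\top]$ is invertible, the population least-squares drift matrix is $NG^{-1}$. This is similar to the skew-symmetric matrix $G^{-1/2}NG^{-1/2}$, so its spectrum is purely imaginary. Thus no window recovers a stable linear drift, whether or not the process is reversible.

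*Reversible systems.* Let $X$ as in the lemma be reversible, and let $f(X_0)$ be square-integrable. Then $\kappa(\tau)=\mathbb E[f(X_0)X_\tau]$ is even. For $F=\int_0^L\varphi(t)f(X_t)\,dt$, the function

$$
u\mapsto\mathbb E[FA(u)]=\iint\varphi(t)\varphi(t')\,\kappa(t'-t+u)\,dt\,dt'
$$

is also even, as one sees by exchanging $t$ and $t'$. The lemma makes it differentiable, so its derivative at zero, $\mathbb E[FS(0)]$, vanishes. This recovers the zero limit of [2] from their symmetry idea, without their smoothness hypothesis.

### 5.2 Limitations

For a nonlinear library, identity (2) evaluates only the normal equation belonging to $x$. When shapes differ between windows, the pooled coefficient in (iv) is a ratio of expectations, as it is in [1]. It is the almost-sure limit of the estimator when the window sequence is stationary and ergodic. We do not treat the separate results of [1] on spatial kernels and observation noise.

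## 6. Conclusion

For the linear library, a temporal weak form regresses the derivative of a stationary process on the process itself. The two are orthogonal, so the fitted coefficient is zero. This accounts for the loss of the OU drift and for its independence of window width and shape. The discrete form of the same fact gives the exact finite-step limit.

## References

1. Eshwar R. A. and G. V. Honnavar, Weak-form recovery of stochastic generators, arXiv:2603.20904 (2026).
2. H. Ruzayqat, D. M. Bortz and V. Dukić, WAIVES: Weak-form asymptotically-unbiased instrumental-variable estimation for SDEs, arXiv:2611.23951 (2026).
3. D. A. Messenger and D. M. Bortz, Weak SINDy: Galerkin-based data-driven model selection, *Multiscale Model. Simul.* 19 (2021), 1474–1497.
4. H. Cramér and M. R. Leadbetter, *Stationary and Related Stochastic Processes*, Wiley, 1967.
5. C. Dieball, L. Rydin Gorjão, K. Lehnertz and D. Witthaut, Uncovering nonlinear dynamics hidden by correlated noise, arXiv:2611.41547 (2026).
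6. T. Söderström, H. Fan, B. Carlsson and S. Bigi, Least squares parameter estimation of continuous-time ARX models from discrete-time data, *IEEE Trans. Automat. Control* 42 (1997), 659–673.
7. A. Frishman and P. Ronceray, Learning force fields from stochastic trajectories, *Phys. Rev. X* 10 (2020), 021009.
8. O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, 2002.
9. C. M. Stein, Estimation of the mean of a multivariate normal distribution, *Ann. Statist.* 9 (1981), 1135–1151.

## Appendix A. Endogeneity Bias: Complete Proofs

**Provenance.** No result of [1] or [2] is invoked. The arguments for (i), (ii) and formula (5) are the standard ones, also used in [1]. Besides the Itô isometry and elementary analysis, we use two published facts.

- *Birkhoff's theorem* [8]. The averages of an integrable stationary ergodic sequence converge almost surely to its mean.
- *Gaussian integration by parts* [9, Lemma 1]. If $\xi$ is standard normal, $F$ is locally absolutely continuous and $\mathbb E|F'(\xi)|<\infty$, then $\mathbb E[\xi F(\xi)]=\mathbb E[F'(\xi)]$.

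### A.1 Sliding a Window

**Lemma 1.** **(a)** *Identity (2) holds for every stationary square-integrable sequence and all weights.*

**(b)** *Let $(X_t)_{t\in\mathbb R}$ be a stationary real Itô process, $dX_t=\beta_t\,dt+\gamma_t\cdot dW_t$, with $X_t,\beta_t,\gamma_t$ bounded in $L^2(\mathbb P)$. For $\varphi\in L^2[0,L]$ put*

$$
A(u)=\int_u^{u+L}\varphi(t-u)X_t\,dt,\qquad S(u)=\int_u^{u+L}\varphi(t-u)\,dX_t.
$$

*Then $A'=S$ in $L^2(\mathbb P)$, and $\mathbb E[A(u)S(u)]=0$.*

*Proof.* (a) The variables $U$ and $U+hs=h\sum_iw_iX_{i+1}$ have the same law. Equate their second moments and divide by $2h$.

(b) Cauchy–Schwarz and the Itô isometry give

$$
\sup_u\big(\|A(u)\|+\|S(u)\|\big)\le C\|\varphi\|_{L^2[0,L]}. \tag{8}
$$

If $\varphi$ is the indicator of $[t_1,t_2]$, then

$$
A(u)=\int_{t_1+u}^{t_2+u}X_t\,dt,\qquad S(u)=X_{t_2+u}-X_{t_1+u}.
$$

In this case (8) shows that $X$ is mean-square continuous, and $A'=S$ is the fundamental theorem of calculus. Linearity extends the identity to step functions. For general $\varphi$, approximate by step functions in $L^2[0,L]$. By (8), the corresponding curves and their derivatives converge uniformly to $A$ and $S$, so again $A'=S$.

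By stationarity, $\|A(u)\|^2$ is constant. Its derivative is $2\,\mathbb E[A(u)S(u)]$. ∎

### A.2 Proof of Theorem 2

*Part (i).* If $Y$ is a square-integrable function of $X_0,\dots,X_n$, then independence of $\xi_n$ gives

$$
\mathbb E[Y\sigma(X_n)\xi_n]=0. \tag{9}
$$

Take $Y$ to be the deterministic weight.

*Part (ii).* The products $a_r^\top a_r$ and $a_r^\top z_r$ are integrable by Cauchy–Schwarz. Apply Birkhoff's theorem to the two averages in (4). Matrix inversion is defined and continuous near $G_L$, which gives the limit of $\hat c$.

*Part (iii).* Multiply out $\mathbb E[a_0^\top z_0]$. By (9), the term $f_k(X_j)\sigma(X_i)\xi_i$ has mean zero for $j\le i$. By stationarity it has mean $C_{k,j-i}$ for $j>i$. This is (5).

The right side of (5) is a polynomial in $w$, and the zero set of a nonzero polynomial is closed and Lebesgue-null. If $f_k(x)=x$, its value at $w=(1,1,0,\dots,0)$ is

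$$
h^{3/2}\,\mathbb E[\sigma(X_0)\xi_0X_1]=h^2\,\mathbb E\sigma(X_0)^2,
$$

by (3) and (9). This proves both assertions about genericity. Summability under the lag bound is convergence of a geometric series.

For (6), put $V=(1+|X_0|)(1+|\xi_0|)$. Linear growth gives

$$
|X_1-X_0|\le C\sqrt h\,V,\qquad 1+|X_0|+|X_1|\le CV.
$$

By A3 and independence, $\mathbb EV^{p+p'+1}$ is bounded uniformly in $h$, so the products below are integrable. Given $X_0$, the state $X_1$ is an affine function of $\xi_0$ with slope $\sqrt h\,\sigma(X_0)$. Gaussian integration by parts in $\xi_0$ therefore gives the first equality in (6).

The two expectations in (6) differ by

$$
\mathbb E\big[\sigma(X_0)^2\{f_k'(X_1)-f_k'(X_0)\}\big]
=\mathbb E\big[\{\sigma(X_0)^2-\sigma(X_1)^2\}f_k'(X_1)\big].
$$

These forms agree because $X_0$ and $X_1$ have the same law. In the form containing the increment of $g$, the integrand is at most $C\sqrt h\,V^{p+p'+1}$ in absolute value. Multiplying by $\sqrt h$ gives the remainder $O(h)$.

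*Part (iv).* At step $h$ we have $a_0=U$ and $G_Lc_\infty=G_Lc^*+q_L=\mathbb E[a_0s_0]$. So (7) is Lemma 1(a).

In continuous time, apply Lemma 1(b) to $\varphi_r$. At $u=rL$ we have $a_r=A$ and $z_r=S+\theta A$. Hence

$$
q_r=\mathbb E[AS]+\theta\,\mathbb E[A^2]=\theta G_r.
$$

If $G_r$ were zero, stationarity would give $A(u)=0$ for every $u$. Then $S=A'=0$, and so $z_r=0$. This contradicts $\mathbb Ez_r^2=\sigma^2\int_0^L\varphi_r^2>0$. Thus $G_r>0$, and the pooled coefficient is $-\theta+\theta=0$. ∎

**Remark 2** (Size of the finite-step limit). After its Proposition 1, [1] states without proof that the OU limit at step $h$ is $O(h)$. Sliding proves this for $w_i=\varphi(ih)$, where $\varphi$ is Riemann integrable and not almost everywhere zero. Since

$$
\|s_0\|\le\theta\sqrt{G_L}+|\sigma|\sqrt L\,\sup|\varphi|,
$$

it suffices by (7) to bound $G_L$ below.

Let $U^{(n)}$ and $z^{(n)}$ denote $U$ and $z_0$ with the window advanced by $n$ samples. Then

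$$
U^{(n+1)}-U^{(n)}+\theta hU^{(n)}=hz^{(n)}.
$$

Sum over $0\le n<m$. The left side has norm at most $(2+\theta L)\sqrt{G_L}$. On the right, the coefficient of $\xi_j$ is $\sigma h^{3/2}\sum_{i\le j}w_i$ for each $j<m$. Since the $\xi_j$ are orthonormal,

$$
(2+\theta L)^2G_L\ \ge\ \sigma^2h\sum_{j<m}\Big(h\sum_{i\le j}w_i\Big)^2
\ \xrightarrow[h\to0]{}\ \sigma^2\int_0^L\Big(\int_0^t\varphi\Big)^2dt>0.
$$

Hence $c_\infty=O(h)$.
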